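# A Short Proof of the Decomposition of Meek Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** After an intervention on a node of a chordal chain component, Meek rules determine the directions of further edges. Safaeian, Salehkaleybar and Tabandeh showed that the outcome splits into two independent parts: what Rules 1 and 4 derive from single edges, and what Rule 2 derives around the intervened node. We give a short, self-contained proof of this theorem. Rules 1 and 4 are written as one relation between directed edges, which has a mirror symmetry. One lemma about triangles, with three one-line cases, then replaces the sixteen configurations of the original proof. The argument applies to any extendable set of known orientations. It also gives short proofs of the lower bound and the consistency test of the same paper.

## 1. Introduction

Observational data generally identify a causal directed acyclic graph (DAG) only up to Markov equivalence. The edges whose directions remain unknown form chordal graphs, called chain components (Andersson et al., 1997). An intervention or an expert may reveal some of these directions, and the four rules of Meek (1995) find their consequences. Experiment design repeats this computation for many possible outcomes of an intervention (Hauser and Bühlmann, 2014), so it is useful to know which parts of it can be shared.

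Safaeian, Salehkaleybar and Tabandeh (2022), cited below as SST, call this task causal orientation learning (COL). Their main theorem is a decomposition (Theorem 17, with its table form in Theorem 21). After an intervention, one may run Rules 1 and 4 on each revealed edge separately, run Rule 2 once around the intervened node, and take the union. Their dynamic programming method for interventions and their lower bound on the number of oriented edges (Theorem 24) rest on this result.

SST prove the theorem by examining how the rules interact. Their Appendix G checks ten configurations to show that Rules 1 and 4 create no new work for Rule 2. Their Appendix I checks six more for the opposite direction, and Appendix J treats repeated use of Rule 2. We know of no later proof. We keep their plan of showing that the two groups of rules do not feed each other, and their one-premise form of Rule 4. The simplification is that the two directions are mirror images of a single fact, which is almost immediate once Rules 1 and 4 are merged. The mirror symmetry itself appears in Appendix S of SST, where it serves only the consistency test. It is the usual contraposition symmetry of 2-SAT (Aspvall et al., 1979).

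Triangle arguments have a long history in this subject. Meek (1995) and Chickering (1995) showed that a triangle of an essential graph cannot have exactly one directed edge. Ghassami et al. (2018) proved that several interventions orient just the union of what they orient separately, and Choo and Shiragur (2023) shortened that proof. AhmadiTeshnizi et al. (2020) described the outcome of one intervention through separators, and Fang et al. (2025) characterized the graphs obtained from general background knowledge. These results describe the output of all the rules together. Our lemma concerns one step and presupposes no orientation, which is why it can be mirrored. Its form and name are borrowed from the forcing relation and triangle lemma for comparability graphs (Gallai, 1967; Golumbic, 1980).

This note contains the following:

- A proof of the decomposition theorem and its table form (Theorems 5 and 6). It uses no result of SST and no outside theorem, not even the completeness of Meek rules.
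- A proof of the lower bound of SST (Theorem 8), which counts oriented edges according to their heads.
- A proof of the consistency test of SST (Theorem 10) from the same triangle lemma.

Section 2 fixes notation. Section 3 states the triangle lemma and the decomposition, Section 4 gives the applications, and Section 5 concludes. The proofs are in the appendices, with the main theorem in Appendices A and B.

## 2. Background and Terminology

Fix a finite, connected, undirected graph $H$ that is *chordal*: every cycle of length at least four has a chord. We write $a\sim b$ if $a$ and $b$ are adjacent, and $a\not\sim b$ if they are **distinct** and nonadjacent. The set of neighbors of $v$ is $neigh(v)$, and $Neigh(v)=neigh(v)\cup\{v\}$.

An *arc* $ab$ is an ordered pair of adjacent nodes. It stands for $a\to b$, and $b$ is its *head*. The reverse of $e=ab$ is $e^{-1}=ba$. For node sets $X,Y$, let $[X,Y]$ be the set of all arcs $xy$ with $x\in X$ and $y\in Y$. We omit braces around single nodes.

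A *valid orientation* is a set of arcs that contains exactly one direction of each edge, has no directed cycle, and has no v-structure. A v-structure is a pair $ab,db$ with $a\not\sim d$. A set of arcs is *extendable* if some valid orientation contains it.

We identify a partially directed graph with skeleton $H$ with its set of arcs. The mixed-edge union $\sqcup$ of SST then becomes the ordinary union, and their "PCCGs" are the nonempty extendable sets. An *intervened connected chordal graph* (ICCG) at a node $v$ is an extendable set
$$A=[I,v]\cup[v,O],\qquad I\subseteq neigh(v),\quad O=neigh(v)\setminus I .$$
Since there is no v-structure at $v$, the set $I$ is a clique.

Sections 4.2 and 4.3, and no others, use one standard fact (Tarjan and Yannakakis, 1984). Visit the nodes of a chordal graph one by one, always choosing an unvisited node with the most visited neighbors. Then the earlier neighbors of each node form a clique, so directing the edges from earlier to later gives a valid orientation. The search can begin with any two adjacent nodes. Hence
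$$\text{every arc lies in some valid orientation.}\tag{1}$$

## 3. Causal Edge Orientation

We first merge Rules 1 and 4, then define the Meek functions, and finally state their decomposition.

### 3.1 Meek Rules

Rule 3 requires a v-structure, so it never applies inside a valid orientation. The other rules are as follows.

- **Rule 1.** From $ab$, derive $bd$ if $b\sim d$ and $a\not\sim d$.
- **Rule 2.** From $xy$ and $yz$, derive $xz$ if $x\sim z$.
- **Rule 4.** From $ab$, derive $cd$ if $b\sim d$, $a\not\sim d$, and $c$ is adjacent to $a$, $b$ and $d$.

Rule 4 is given in the "candidate sub-graph" form with which SST define their functions. Meek's version also asks for the arc $bd$, which Rule 1 supplies.

**Definition 1 (Forcing).** Write $ab\Rightarrow cd$ if $a\not\sim d$ and both $b$ and $c$ are common neighbors of $a$ and $d$. Write $e\rightsquigarrow f$ if a chain of **one or more** steps $\Rightarrow$ leads from $e$ to $f$.

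If $b=c$, such a step is Rule 1. If $b\ne c$, the cycle $a,b,d,c$ needs a chord, so $b\sim c$ and the step is Rule 4. Thus the steps $\Rightarrow$ are exactly the instances of these two rules.

The conditions defining $ab\Rightarrow cd$ and $dc\Rightarrow ba$ are identical. This gives the *mirror symmetry*
$$e\Rightarrow f\ \text{ iff }\ f^{-1}\Rightarrow e^{-1},\qquad\quad e\rightsquigarrow f\ \text{ iff }\ f^{-1}\rightsquigarrow e^{-1}.\tag{2}$$

The rules are *sound*, meaning that every valid orientation $D$ is closed under them. For Rule 2 this is acyclicity. Suppose $ab\in D$ and $ab\Rightarrow cd$. Then $bd\in D$, since $D$ has no v-structure. If $c\neq b$ and $dc\in D$, then $ca\in D$ for the same reason, and $a,b,d,c$ is a directed cycle. So $cd\in D$.

### 3.2 Meek Functions

**Definition 2 (Meek functions).** For a set of arcs $A$, let $M_2(A)$, $M_{14}(A)$ and $M_{124}(A)$ be the smallest supersets of $A$ closed under the rules named in the subscript. For an arc $e$, let $DP[e]=M_{14}(\{e\})$.

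SST define these functions by orienting undirected edges until no rule applies. For extendable $A$ the definitions agree, because by soundness the process never meets an opposite arc or a v-structure. Since a forcing step has only one premise,
$$DP[e]=\{e\}\cup\{f: e\rightsquigarrow f\},\qquad M_{14}(A)=\bigcup_{e\in A}DP[e].\tag{3}$$

### 3.3 Properties of Meek Functions

The only analysis of adjacencies that the main theorem needs is the following.

**Lemma 3 (Triangle lemma).** *Let $x,y,z$ be pairwise adjacent, and let $ab\Rightarrow xy$. If $z\sim a$, then $ab\Rightarrow zy$. Otherwise $ab\rightsquigarrow xz$.*

**Corollary 4 (Detours).** *Let $x,y,z$ be pairwise adjacent, and let $e$ be any arc.*

*(a) If $e\rightsquigarrow xy$, then $e\rightsquigarrow xz$ or $e\rightsquigarrow zy$.*

*(b) If $xy\rightsquigarrow e$, then $xz\rightsquigarrow e$ or $zy\rightsquigarrow e$.*

In words, an arc $xy$ at either end of a forcing chain can be replaced by one of the two arcs of the detour $x,z,y$. Part (a) implies that Rule 2 is redundant once one of its premises has been forced. Part (b) says that the conclusion of Rule 2 forces nothing beyond what its premises force. Together they give the main theorem.

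**Theorem 5 (Decomposition).** *For every extendable set $A$,*
$$M_{124}(A)=\Big(\bigcup_{e\in A}DP[e]\Big)\cup M_2(A).\tag{4}$$
*In particular, for every ICCG $A=[I,v]\cup[v,O]$,*
$$M_{124}(A)=\Big(\bigcup_{e\in A}DP[e]\Big)\cup[I,O].\tag{5}$$

In an ICCG, the candidate sub-graphs for Rule 2 are the triangles $i,v,o$ with $i\in I$ and $o\in O$. Each contributes the one new arc $io$. So (5) is exactly Theorem 17 of SST. They do not state the general form (4), although it can also be extracted from their Lemma 12.

**Example 1.** Let $H$ be the path $v,i,p,q$ together with a node $o$ adjacent to all four, and let $A=\{iv,vo\}$. Rule 2 derives $io$, which forces $oq$ and $pq$. Both are already consequences of $vo$ alone, since $vo\Rightarrow oq$ and $vo\Rightarrow ip\Rightarrow pq$. The three sets $DP[iv]=\{iv\}$, $DP[vo]=\{vo,op,oq,ip,pq\}$ and $[I,O]=\{io\}$ orient all seven edges.

## 4. Applications to COL Problems

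This section recovers the three structural results that SST use in their applications. The statements are theirs.

### 4.1 Computation of $\mathcal I$-essential Graphs

Some terms of (5) are redundant. Removing them gives Theorem 21 of SST.

**Theorem 6 (Table form).** *Let $A=[I,v]\cup[v,O]$ be an ICCG. Put $V_c=\{o\in O: I\subseteq neigh(o)\}$ and $A'=[I,v]\cup[v,V_c]$. Then*
$$M_{124}(A)=\Big(\bigcup_{e\in A'}DP[e]\Big)\cup[I,V_c].$$

### 4.2 Lower Bound on the Number of Oriented Edges

To count the arcs in (5), we need to know where their heads lie.

**Lemma 7 (Heads of forced arcs).**

*(a) If $ab\rightsquigarrow cd$, then $a\not\sim d$.*

*(b) If $iv\rightsquigarrow e$ and the head of $e$ is outside $Neigh(v)$, then $e\in DP[vy]$ for some $y\in neigh(v)$ with $y\not\sim i$.*

Fix a node $v$ and write $N=neigh(v)$. For a maximal clique $C$ of the graph induced on $N$, and for $u\in C$, put
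$$R=\bigcup_{y\in N\setminus C}DP[vy],\qquad U_u=\big(DP[uv]\cup[u,N\setminus C]\big)\setminus R,\qquad W_u=DP[vu]\setminus R.$$
For $1\le l<|C|$, put
$$P_l=\min_{J\subseteq C,\,|J|=l}\ \max_{u\in J}|U_u|,\qquad Q_l=\min_{J\subseteq C,\,|J|=l}\ \max_{u\in J}|W_u|.$$
Finally, reading an empty minimum as $+\infty$, let
$$L(C,v)=\min\Big\{\Big|\bigcup_{u\in C}DP[uv]\Big|,\ \ |R|+\min_{1\le l<|C|}\big(P_l+Q_{|C|-l}+l(|C|-l)+|C|-2\big)\Big\}.$$
The next result combines Lemma 22 and Theorem 24 of SST.

**Theorem 8 (Lower bound).** *Let $A=[I,v]\cup[v,O]$ be an ICCG. If $\emptyset\ne I\subseteq C$, then $|M_{124}(A)|\ge L(C,v)$. In all cases,*
$$|M_{124}(A)|\ \ge\ \min\Big\{\Big|\bigcup_{y\in N}DP[vy]\Big|,\ \min_C L(C,v)\Big\},$$
*where $C$ ranges over the maximal cliques of the graph induced on $N$.*

### 4.3 Orientation Consistency

Now let $A$ be an arbitrary set of arcs, for instance one proposed by an expert.

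**Definition 9 (Consistent set).** The set $A$ is *consistent* if, for all $e,f\in A$, no arc of $DP[e]$ is the reverse of an arc of $DP[f]$. By (3), this means that $M_{14}(A)$ contains no two opposite arcs.

By (1) and soundness, the condition always holds when $e=f$. The following is Theorem 28 of SST, stated without presupposing that $A$ is a PCCG.

**Theorem 10 (Consistency test).** *A set of arcs is extendable if and only if it is consistent and has no directed cycle.*

Like the proof of SST, ours extends $A$ greedily. It combines the propagation argument for 2-SAT (Even et al., 1976) with choices guided by a fixed order of the nodes, as in Hell and Huang (1995). Bang-Jensen et al. (2018) prove an analogous criterion for proper interval graphs.

## 5. Conclusion

On a chordal graph, Meek Rules 1 and 4 form a single relation with a mirror symmetry. The triangle lemma describes how this relation meets Rule 2. Read forwards and backwards, it gives the two halves of the decomposition theorem, and it is also the key step in the lower bound and the consistency test. We have not revisited the running-time analysis or the experiments of SST.

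## Appendices

### Proof Sketch

Lemma 3 and the symmetry (2) give Corollary 4 (Appendix A), which gives Theorem 5 (Appendix B). This completes the main theorem. Theorem 6 removes redundant terms (Appendix C). Theorem 8 follows from Theorems 5 and 6 and Lemma 7 (Appendices D and E). Theorem 10 follows from Corollary 4 (Appendix F).

### A. Proof of Lemma 3 and Corollary 4

*Lemma 3.* By hypothesis, $a\not\sim y$, and $b$ and $x$ are common neighbors of $a$ and $y$. Also $z\neq a$, because $z\sim y$.

- If $z\sim a$, then $b$ and $z$ are common neighbors of $a$ and $y$, so $ab\Rightarrow zy$.
- If $z\not\sim a$ and $z\sim b$, then $b$ and $x$ are common neighbors of $a$ and $z$, so $ab\Rightarrow xz$.
- If $z\not\sim a$ and $z\not\sim b$, then $b\ne x$, so $b\sim x$ by chordality, and $ab\Rightarrow by\Rightarrow xz$.

The possibility $z=b$ falls under the first case. ∎

*Corollary 4.* For (a), apply Lemma 3 to the last step of the chain from $e$ to $xy$. For (b), the symmetry (2) gives $e^{-1}\rightsquigarrow yx$. By (a), $e^{-1}\rightsquigarrow yz$ or $e^{-1}\rightsquigarrow zx$. By (2) again, $zy\rightsquigarrow e$ or $xz\rightsquigarrow e$. ∎

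### B. Proof of Theorem 5

Let $D\supseteq A$ be a valid orientation, and put
$$T=M_2(A),\qquad F=\{f: e\rightsquigarrow f\text{ for some }e\in A\}.$$
By (3), the right side of (4) is $F\cup T$. We have $A\subseteq F\cup T\subseteq M_{124}(A)\subseteq D$. So it suffices to show that $F\cup T$ is closed under the rules.

*Rule 2.* Let $xy,yz\in F\cup T$ and $x\sim z$. If both arcs are in $T$, so is $xz$. If $xy\in F$, Corollary 4(a) puts $xz$ or $zy$ in $F$. If $yz\in F$, it puts $yx$ or $xz$ in $F$. Neither $zy$ nor $yx$ lies in $D$, so in both cases $xz\in F$.

*Rules 1 and 4.* Let $S$ be the set of arcs $e$ such that every $f$ with $e\rightsquigarrow f$ lies in $F$. It contains $A$ and $F$. By Corollary 4(b) it is closed under Rule 2, so it also contains $T$. Thus every arc forced by an arc of $F\cup T$ lies in $F$. This proves (4).

For an ICCG, Rule 2 derives all of $[I,O]$. Every directed path of length two in $A\cup[I,O]$ has the form $i,v,o$ with $i\in I$ and $o\in O$, so the rule derives nothing more. Hence $M_2(A)=A\cup[I,O]$, and (5) follows. ∎

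### C. Proof of Theorem 6

Let $o\in O\setminus V_c$, and choose $t\in I$ with $t\not\sim o$. Then $tv\Rightarrow vo$. Since $I$ is a clique, we also have $tv\Rightarrow io$ for every $i\in I$ adjacent to $o$. So $DP[tv]$ contains both $DP[vo]$ and $[I,o]$, and these terms can be dropped from (5). ∎

### D. Proof of Lemma 7

(a) Let $ab=c_0d_0\Rightarrow c_1d_1\Rightarrow\dots\Rightarrow c_kd_k=cd$. By (1), some valid orientation $D$ contains $ab$. For $j<k$ we also have $c_jd_j\Rightarrow d_jd_{j+1}$, so by soundness $a,d_0,\dots,d_k$ is a directed path in $D$.

By Definition 1, $a\not\sim d_1$. Suppose $a\not\sim d_j$ but $a\sim d_{j+1}$. Acyclicity gives $ad_{j+1}\in D$, and this arc forms a v-structure with $d_jd_{j+1}$, a contradiction. By induction, $a\not\sim d_k$.

(b) In a chain from $iv$ to $e$, let $xy$ be the last arc with head in $Neigh(v)$, and let $cd$ be the next arc. The head of the second arc of the chain is adjacent to $v$, so $iv\rightsquigarrow xy$. By (a), $y\not\sim i$. Hence $y\in neigh(v)$ and $iv\Rightarrow vy$.

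If $x=v$, we are done. Otherwise $x\sim v$, because a valid orientation containing $iv$ contains both $xy$ and $vy$. Now $dc\Rightarrow yx$ by (2), and $v\not\sim d$. Lemma 3, applied to the triangle $y,x,v$, gives $dc\rightsquigarrow yv$. By (2), $vy\rightsquigarrow cd$, and so $e\in DP[vy]$. ∎

### E. Proof of Theorem 8

If $I=\emptyset$, then (5) gives $M_{124}(A)=\bigcup_{y\in N}DP[vy]$. Otherwise the clique $I$ lies in some maximal clique $C$, so it suffices to prove the first claim. If $I=C$, then $V_c=\emptyset$ by maximality, and Theorem 6 gives $M_{124}(A)=\bigcup_{u\in C}DP[uv]$.

It remains to treat $1\le l=|I|<|C|$. Choose $i\in I$ with $|U_i|\ge P_l$ and $o\in C\setminus I$ with $|W_o|\ge Q_{|C|-l}$. By (5), $M_{124}(A)$ contains $R$ and the following three sets.

1. The set $[I,v]\cup[v,C\setminus I]\cup[I,C\setminus I]$ has $|C|+l(|C|-l)$ arcs. Their heads are in $C\cup\{v\}$.
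2. The set $U_i\setminus\{iv\}$ has at least $P_l-1$ arcs. Their heads are in $N\setminus C$. Indeed, since $C\cup\{v\}\subseteq Neigh(i)$, Lemma 7(a) excludes heads in $C\cup\{v\}$, and Lemma 7(b) puts every arc of $DP[iv]$ with head outside $Neigh(v)$ in $R$.
3. The set $W_o\setminus\{vo\}$ has at least $Q_{|C|-l}-1$ arcs. Their heads are outside $Neigh(v)$, by Lemma 7(a).

The locations of the heads show that the three sets are disjoint. The last two avoid $R$ by definition. The first avoids $R$ because, by Lemma 7(a), no arc of $R$ has its head in $C\cup\{v\}$. Adding the four sizes gives
$$|M_{124}(A)|\ge |R|+P_l+Q_{|C|-l}+l(|C|-l)+|C|-2\ge L(C,v).\qquad∎$$

### F. Proof of Theorem 10

An extendable set is acyclic, and it is consistent by soundness. Conversely, let $A$ be consistent and acyclic. Order the nodes so that all arcs of $A$ point forward. Let $B\supseteq A$ be a maximal consistent set of forward arcs, and put $D=M_{14}(B)$. Then $D$ contains $A$ and has no two opposite arcs. We show that it is a valid orientation.

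*Every edge is oriented.* Otherwise, let $e$ be a forward arc with $e,e^{-1}\notin D$. By maximality, $B\cup\{e\}$ is inconsistent. Both $B$ and $\{e\}$ are consistent, so some $g\in DP[e]$ has $g^{-1}\in D$. By (2), $e^{-1}\in DP[g^{-1}]\subseteq D$, a contradiction.

*There is no v-structure.* If $ab,db\in D$ and $a\not\sim d$, then $ab\Rightarrow bd$, so $D$ contains both $bd$ and $db$.

*There is no directed cycle.* Every edge is oriented, so a chord of a directed cycle yields a shorter directed cycle. A shortest one is therefore a triangle $xy,yz,zx$. One of its arcs, say $xy$, points backward and so is not in $B$. Thus $e\rightsquigarrow xy$ for some $e\in B$. Corollary 4(a) puts $xz$ or $zy$ in $D$, and each is opposite to an arc of the triangle. ∎
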